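# Blind Source Separation of Finite Alphabet Linear Mixtures from Almost Linearly Many Observations, for All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations of a single linear mixture are needed to recover $N$ finite alphabet sources and their unknown weights. The only assumption on the weights is the necessary one, that different source vectors give different mixture values. Earlier guarantees under this assumption need exponentially many observations in $N$. We show that $O(N\log N)$ observations suffice for every such weight vector, which is optimal up to the logarithm. The result covers Markov sources, bounded noise and unknown $N$. It holds for any alphabet if one letter has probability above $1/2$, and for equally spaced alphabets whenever the most likely letter is unique. For uniform sources on $k$ equally spaced letters, in contrast, the worst case requires $k^{N+o(N)}$ observations. For binary and for equally spaced ternary alphabets the dichotomy is complete: the uniform law is the only hard one. The main step is a lower bound on the distance between the laws of two different mixtures which depends neither on $N$ nor on the weights.

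**Index Terms.** Blind source separation, finite alphabet signals, single mixture, sample complexity, distinct subset sums, Hellinger affinity, Markov processes.

## I. Introduction

### A. Problem description

In digital communications and in cancer genetics one observes a superposition
$$x=aS,\qquad\text{i.e.,}\qquad x_t=\sum_{n=1}^N a_nS_{nt},\quad t=1,\dots,T, \tag{1}$$
of $N$ signals with values in a known alphabet $\Omega$ of $k$ letters. Blind source separation asks for both the weights $a$ and the sources $S\in\Omega^{N\times T}$. Even when $a$ is known, arbitrary sources can be recovered only if the *alphabet separation boundary*
$$ASB(a):=\min_{s\ne s'\in\Omega^N}|as-as'|$$
is positive.

Behr and Munk [1] recover $(a,S)$ under this condition if, in addition, the sources are *separable*: each source is at some time the only one above the smallest letter, and then takes the second smallest letter. For fixed $N$, Markov sources become separable exponentially fast in $T$. The waiting time, however, is exponential in $N$.

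We ask whether this wait is inherent if a guarantee is to hold for all weights with $ASB(a)>0$. The answer depends on the law of the sources. Let $T^*(N)$ be the number of observations needed for the worst weight vector. For independent Bernoulli$(p_1)$ sources with fixed $p_1\in(0,1)$ we prove
$$N-1\le T^*(N)\le C(p_1)\,N\log N\quad\text{if }p_1\neq\tfrac12,\qquad\quad T^*(N)=2^{N+O(\log N)}\quad\text{if }p_1=\tfrac12 .$$
Thus any fixed bias, however small, makes separability unnecessary. For $p_1<1/2$ the recovery rule is to take the sparsest binary matrix that explains the data with separated weights.

### B. Related Work

The recovery algorithm of [1] extends one of Diamantaras and Chassioti [4] and reads the weights off the smallest possible mixture values. Behr, Holmes and Munk [2, Theorem 1.4] and Behr and Munk [3, Theorem 2.2] prove stability under perturbations of order $ASB(a)/N$, again for separable sources. These results are the closest to ours. We obtain stability at the same order of perturbation, from a sample which with high probability contains none of the patterns required for separability. We know of no earlier subexponential bound that holds for all weights with $ASB(a)>0$. Reconstruction from the complete list of $2^N$ subset sums is studied in [5], [6].

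Fewer observations are used when the weights are generic. In the hidden subset sum problem [7], [8] they are drawn at random modulo a large integer, and lattice reduction finds the span of the sources. Given this span, uniqueness of binary factorizations rests on Odlyzko's theorem [9], [10]. Such arguments need the weights to satisfy no short integer relations. In our setting there may be very many, as for $a\propto(1,2,4,\dots)$.

Uniqueness of sparse factorizations is a theme of dictionary learning [11], [12]. There the mixing matrix must be injective on sparse real vectors, which fails for a single mixture. The papers [13], [14] estimate the law of a weighted sum, rather than the weights, and allow a bounded number of distinct weights or support points.

We use several known tools. Lemma 3.3 combines the Margulis–Russo formula with the bound of total influence by degree [15]. Raising the source law to a power is suggested by the invariants of finitary codes [16]. Bases of maximal determinant are used as in [17], and the union bound over Hellinger shells follows Le Cam [18].

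### C. Organisation of the paper

Section II fixes the model and explains why the source law must be used. Section III shows that two typical mixture values at a prescribed distance come from source vectors which differ in few entries. Section IV deduces that different weights give uniformly different laws. Section V contains the main theorem and Section VI the lower bounds. Multiple mixtures are treated in Section VII, and Section VIII lists what remains open. Auxiliary results are proved in the Appendix.

## II. Problem Statement

For $\delta\ge0$ let
$$\mathcal A_N^\delta:=\Big\{a\in\mathbb R^N:\ 0<a_1<\dots<a_N,\ \textstyle\sum_n a_n=1,\ ASB(a)>\delta\Big\}.$$
Since the weights sum to one, an affine change of the alphabet acts on $x$ in the same way. We may therefore assume that $\Omega=\{0=\omega_1<\dots<\omega_k\}$, $k\ge2$, has smallest gap $1$. An *equally spaced* alphabet is then $\{0,\dots,k-1\}$. Note that $ASB(a)$ is the minimum of $|av|$ over the nonzero $v\in(\Omega-\Omega)^N$.

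Let $p=(p_\omega)$ be a law on $\Omega$, with smallest entry $p_{\min}>0$ and largest entry $p_{\max}$. A *mode* is a letter of probability $p_{\max}$. For a vector or matrix $s$ over $\Omega$, let $\pi(s)$ be the product of the probabilities of its entries. We make two assumptions.

**A1.** The rows of $S$ are independent stationary Markov chains with stationary law $p$ and a common transition matrix with positive entries.

**A2.** One of the following holds.

(i) $p_{\max}>1/2$.

(ii) $\Omega$ is equally spaced, $p$ has at most two modes, and $p$ is invariant under none of the shifts $\omega\mapsto\omega+j \bmod k$, $0<j<k$.

A1 includes i.i.d. entries. On an equally spaced alphabet, A2 holds whenever the mode is unique, and for $k\le3$ it only excludes the uniform law. Throughout, $C,c,C_0,C_1,\dots$ are positive constants which depend only on $\Omega$, $p$ and the transition matrix.

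**Example 2.1.** Let $\Omega$ be equally spaced, $N\ge3$ and $Q=k^{N-2}$. Put
$$a\propto\big(1,k,\dots,k^{N-3},\,Q,\,k(Q+1)+1\big),\qquad b\propto\big(1,k,\dots,k^{N-3},\,Q+1,\,k(Q+1)\big).$$
Both vectors have the same sum, and each entry exceeds $k-1$ times the sum of the preceding ones. Hence $a,b\in\mathcal A_N^0$ after the same normalization.

Write $U=\sum_{n\le N-2}k^{n-1}s_n\in\{0,\dots,Q-1\}$. The weights $b$ reproduce $as$ if we keep $s_{N-1},s_N$ and replace $U$ by $U-s_{N-1}+s_N$. This is possible unless $s_2,\dots,s_{N-2}$ all equal $0$ or all equal $k-1$. So under A1, $aS$ has a second factorization $bS'$ with probability at least $1-2Tp_{\max}^{N-3}$.

Uniqueness among *all* factorizations can thus take exponentially long for every $p$. The following notion discards competitors whose sources are less likely than the true ones.

**Definition 2.2.** A pair $(a,S)\in\mathcal A_N^\delta\times\Omega^{N\times T}$ is *$(\varepsilon,\delta)$-identifiable* if for all $N'\ge1$, $b\in\mathcal A_{N'}^\delta$ and $S'\in\Omega^{N'\times T}$, the conditions
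$$\|aS-bS'\|_\infty\le\varepsilon\quad\text{and}\quad\pi(S')\ge\pi(S) \tag{2}$$
imply
$$N'=N,\qquad S'=S,\qquad\|b-a\|_\infty\le4\varepsilon. \tag{3}$$

Suppose we observe $Y$ with $\|Y-aS\|_\infty\le\varepsilon/2$. Then such a pair is recovered, in the sense of (3), by maximizing $\pi(S')$ over all $(N',b,S')$ as above with $\|Y-bS'\|_\infty\le\varepsilon/2$. The noiseless problem is the case $\varepsilon=\delta=0$. If $\Omega=\{0,1\}$, $p_1<1/2$ and $N$ is known, the rule minimizes the number of ones in $S'$, so $p_1$ need not be known.

## III. A Packing Inequality for Mixture Values

For $\beta\ge1$ let $p^{(\beta)}$ be the law proportional to $(p_\omega^\beta)$, and let $\pi_\beta$ be its product on $\Omega^N$. Thus $\pi_1=\pi$. For $j\in\Omega-\Omega$ put
$$B_j:=\{\omega\in\Omega:\omega+j\in\Omega\},\qquad\varphi_\beta(j):=\sum_{\omega\in B_j}\sqrt{p^{(\beta)}_\omega p^{(\beta)}_{\omega+j}}.$$
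The function $\varphi_\beta$ is even and $\varphi_\beta(0)=1$. For $v\in(\Omega-\Omega)^N$ let $|v|$ be the number of nonzero entries, let $B_v:=\prod_nB_{v_n}$, and put
$$\varphi_\beta(v):=\prod_n\varphi_\beta(v_n)=\sum_{s\in B_v}\sqrt{\pi_\beta(s)\pi_\beta(s+v)}.$$

Fix $\tau\ge0$ and $a\in\mathcal A_N^{4\tau}$. The changes of the sources which move the mixture by about $d\in\mathbb R$ form the set
$$V(d):=\{v\in(\Omega-\Omega)^N:\ |av-d|\le2\tau\}.$$

Call $\psi:\Omega-\Omega\to[0,\infty)$ *admissible* if $\psi(0)=1$ and some law $q$ on $\Omega$ satisfies $\psi(j)^2\le q(B_j)q(B_{-j})$ for all $j$. By Cauchy–Schwarz, $\varphi_\beta$ is admissible with $q=p^{(\beta)}$. The function equal to $1/k$ away from zero is admissible with $q$ uniform.

**Lemma 3.1.** *For every $d$, the sets $B_v$, $v\in V(d)$, are disjoint. For admissible $\psi$,*
$$\sum_{v\in V(d)}\prod_n\psi(v_n)\le1.$$

*Proof.* If $s\in B_v\cap B_{v'}$, then $s+v$ and $s+v'$ lie in $\Omega^N$ and their mixture values differ by at most $4\tau$. Hence $v=v'$. As $V(-d)=-V(d)$, the sets $B_{-v}$ are disjoint as well. The sum is therefore at most $\sum_v\sqrt{q^{\otimes N}(B_v)\,q^{\otimes N}(B_{-v})}\le1$, by Cauchy–Schwarz. ∎

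The law $q$ need not be the law of the sources. Under A2 a different choice gains a constant factor for every nonzero entry of $v$.

**Lemma 3.2.**

*(a) Let $\Omega$ be equally spaced and let $\psi\ge0$ be even with $\psi(0)=1$. Then $\psi$ is admissible if*
$$\psi(j)+\psi(j')\le1\qquad\text{for all }1\le j,j'\le k-1\text{ with }j+j'\ge k. \tag{4}$$

*(b) Under A2(ii), every $\varphi_\beta$ satisfies (4) with strict inequality.*

*(c) Under A2, for each $\beta_1\ge1$ there is $\eta=\eta(\Omega,p,\beta_1)>0$ such that*
$$\sum_{v\in V(d),\ |v|>D}\varphi_\beta(v)\le e^{-\eta D}\qquad\text{for all }d\in\mathbb R,\ D\ge0,\ 1\le\beta\le\beta_1. \tag{5}$$

This is proved in Appendix A. By (5), events defined through $V(d)$ are close to events of low degree. Here a set $E\subset\Omega^N$ has *degree at most $D$* if its indicator is a sum of functions of at most $D$ coordinates each. The probability of such a set varies with $\beta$ at a rate that does not depend on $N$.

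**Lemma 3.3.** *Let $\Lambda=\log(p_{\max}/p_{\min})$. If $E$ has degree at most $D$, then $\pi_{\beta+h}(E)\le e^{\Lambda Dh}\pi_\beta(E)$ for all $h\ge0$.*

This is proved in Appendix B.

## IV. A Dimension-Free Identifiability Criterion

For $b\in\mathbb R^{N'}$ and $M\subset\Omega^N\times\Omega^{N'}$ define
$$M_\tau(b):=\{(s,s'):|as-bs'|\le\tau\},\qquad\rho(M):=\sum_{(s,s')\in M}\sqrt{\pi(s)\pi(s')}.$$
If $ASB(a)$ and $ASB(b)$ exceed $2\tau$, then $M_\tau(b)$ is a *matching*: every $s$ and every $s'$ lies in at most one pair.

**Theorem 4.1.** *Assume A2. There is $\gamma=\gamma(\Omega,p)\in(0,1]$ such that for all $N,N'\ge1$, $\tau\ge0$, $a\in\mathcal A_N^{4\tau}$ and $b\in\mathcal A_{N'}^{4\tau}$,*
$$\rho(M_\tau(b))>e^{-\gamma}\quad\Longrightarrow\quad N'=N\ \text{ and }\ \|a-b\|_\infty\le2\tau.$$

For $\tau=0$, $\rho(M_0(b))$ is the Hellinger affinity of the two mixture laws. So two different weight vectors with positive $ASB$ give laws at total variation distance at least $1-e^{-\gamma}$, however many sources there are.

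The proof runs as follows. If the affinity is close to one, then a typical mixture value of $a$ can be shifted by a suitable multiple of $b_m$, with the appropriate change of likelihood. By (5) this property has nearly bounded degree. It therefore persists as $\beta$ increases, until the sources are almost always at a mode. At that point the shift can only be produced by a single weight of $a$.

*Proof.* Let $\omega^*$ be a mode. Among the most likely of the remaining letters, let $\omega^\circ$ be one farthest from $\omega^*$. Put $j_0=|\omega^\circ-\omega^*|\ge1$. Write $M=M_\tau(b)$ and $\rho=\rho(M)$. We first prove the following for a suitable $\gamma$.

**Claim.** If $\rho>e^{-\gamma}$, then for every $m\le N'$ there are $n\le N$ and $j\in\Omega-\Omega$ with
$$0<j\le j_0\quad\text{and}\quad|a_nj-b_mj_0|\le2\tau. \tag{6}$$

Fix an $m$ for which (6) has no solution. Steps 1–3 show that $1-\rho\ge c$, which proves the Claim.

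Let $f(\omega^*)=\omega^\circ$, and let $f(\omega)=\omega^*$ for $\omega\ne\omega^*$. Put $V_\omega=V\big(b_m(f(\omega)-\omega)\big)$. For a number $\kappa>0$ chosen in Step 1 and for $W\subset V_\omega$, define
$$G_\omega(W):=\bigcup_{v\in W}\Big\{s\in B_v:\ \frac{\pi(s+v)}{\pi(s)}\ge e^{-\kappa}\,\frac{p_{f(\omega)}}{p_\omega}\Big\},\qquad G:=\bigcup_{\omega\in\Omega}G_\omega(V_\omega).$$
Since $\pi_\beta(s)=(\pi(s)/\pi(s+v))^{\beta/2}\sqrt{\pi_\beta(s)\pi_\beta(s+v)}$, we have
$$\pi_\beta(G_\omega(W))\le\Big(\frac{e^\kappa p_\omega}{p_{f(\omega)}}\Big)^{\beta/2}\sum_{v\in W}\varphi_\beta(v). \tag{7}$$

*Step 1: there are $\beta_1$ and $\kappa$, depending only on $(\Omega,p)$, with $\pi_{\beta_1}(G)\le3/4$.*

By (7), $\pi_\beta(G)\le e^{\kappa\beta/2}R_\beta$, where
$$R_\beta:=\sum_\omega\Big(\frac{p_\omega}{p_{f(\omega)}}\Big)^{\beta/2}\sum_{v\in V_\omega}\varphi_\beta(v).$$
Below, $o(1)$ refers to $\beta\to\infty$ and depends only on $(\Omega,p)$. By Lemma 3.1, a letter $\omega$ which is not a mode contributes at most $(p_\omega/p_{\max})^{\beta/2}=o(1)$ to $R_\beta$.

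For a mode $\omega$ we have $V_\omega=\pm V$ with $V=V(b_mj_0)$. The inner sum is then $\Phi_\beta:=\sum_{v\in V}\varphi_\beta(v)$. Now $b_mj_0\ge ASB(b)>2\tau$, and (6) has no solution. Therefore
$$\text{every }v\in V\text{ has }|v|\ge2,\text{ or has a single nonzero entry, which exceeds }j_0. \tag{8}$$

Suppose first that the mode is unique. Let $\theta=p_{\omega^\circ}/p_{\omega^*}<1$. Let $\theta_1<\theta$ be the maximum of $\theta^2$ and of all ratios $p_\omega/p_{\omega^*}$ which are smaller than $\theta$. From $p^{(\beta)}_\omega\le(p_\omega/p_{\omega^*})^\beta$ and the choice of $\omega^\circ$ we get
$$\varphi_\beta(j)\le k\theta^{\beta/2}\quad(j\neq0),\qquad\varphi_\beta(j)\le k\theta_1^{\beta/2}\quad(|j|>j_0).$$
Once $k^2\theta^{\beta/2}\le1$, (8) gives $\varphi_\beta(v)\le k^4\theta_1^{\beta/2}k^{-|v|}$ for all $v\in V$. Lemma 3.1 gives $\sum_{v\in V}k^{-|v|}\le1$. The mode thus contributes
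$$\theta^{-\beta/2}\Phi_\beta\le k^4(\theta_1/\theta)^{\beta/2}=o(1).$$

Suppose next that there are two modes, namely $\omega^*$ and $\omega^\circ$. Then A2(ii) holds and $k\ge3$. Moreover $\varphi_\beta(j_0)\to1/2$, and $\varphi_\beta(j)\to0$ for $j\notin\{0,\pm j_0\}$. Let $\psi=\varphi_\beta$ on $\{0,\pm j_0\}$ and $\psi=20\varphi_\beta$ elsewhere. For large $\beta$ this function satisfies (4): for $j=j'=j_0$ by Lemma 3.2(b), and otherwise by the limits just stated. By Lemma 3.1, the vectors with an entry outside $\{0,\pm j_0\}$ contribute at most $1/20$ to $\Phi_\beta$.

At most one $v\in V$ has all entries in $\{0,\pm j_0\}$. Indeed, two such vectors would give a nonzero
$$w=(v-v')/j_0\in\{0,\pm1,\pm2\}^N\subset(\Omega-\Omega)^N$$
with $|aw|\le4\tau$. By (8), this one vector has $|v|\ge2$. The two modes together thus contribute
$$2\Phi_\beta\le2\varphi_\beta(j_0)^2+\tfrac1{10}=\tfrac35+o(1).$$

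In both cases we can fix $\beta_1>1$ with $R_{\beta_1}\le2/3$. We then choose $\kappa$ with $e^{\kappa\beta_1/2}=9/8$.

*Step 2: $\pi(G^c)\le C(1-\rho)$.*

Call $(s,s')\in M$ *balanced* if $|\log(\pi(s)/\pi(s'))|\le\kappa/2$. Let $U\subset\Omega^N$ and $U'\subset\Omega^{N'}$ consist of the points which lie in no balanced pair. As $M$ is a matching,
$$2-2\rho=\sum_{(s,s')\in M}\Big(\sqrt{\pi(s)}-\sqrt{\pi(s')}\Big)^2+\pi(\text{unmatched }s)+\pi(\text{unmatched }s').$$
An unbalanced pair contributes at least $(1-e^{-\kappa/4})^2\max(\pi(s),\pi(s'))$. Hence $\pi(U)+\pi(U')\le C(1-\rho)$.

Let $U''$ be the set of points which agree with some point of $U'$ outside coordinate $m$. Then $\pi(U'')\le\pi(U')/p_{\min}$.

Let $(s,s')$ be balanced with $s'\notin U''$, and let $\omega=s'_m$. Replacing $s'_m$ by $f(\omega)$ gives a point $\tilde s'\notin U'$, which lies in a balanced pair $(\tilde s,\tilde s')$. Then $\tilde s-s\in V_\omega$ and $\pi(\tilde s)/\pi(s)\ge e^{-\kappa}p_{f(\omega)}/p_\omega$, so $s\in G$. Consequently
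$$\pi(G^c)\le\pi(U)+e^{\kappa/2}\pi(U'')\le C(1-\rho).$$

*Step 3: passing from $\beta=1$ to $\beta=\beta_1$.*

Let $u(\beta)=\pi_\beta(G^c)$, and take $\eta$ from Lemma 3.2(c). For $D\ge0$ put
$$G^D=\bigcup_\omega G_\omega(\{v\in V_\omega:|v|\le D\})\subset G.$$
By (7) and (5), $\pi_\beta(G\setminus G^D)\le C_1e^{-\eta D}$ for $1\le\beta\le\beta_1$.

Membership in $G_\omega(\{v\})$ depends only on the coordinates where $v$ is nonzero. For fixed $\omega$ these sets are disjoint by Lemma 3.1. So each of the $k$ sets forming $G^D$ has degree at most $D$, and the complement of $G^D$ has degree at most $kD$.

Let $h_0=\eta/(2k\Lambda)$. For $0\le h\le h_0$ and $1\le\beta\le\beta_1$, Lemma 3.3 gives
$$u(\beta+h)\le\pi_{\beta+h}\big((G^D)^c\big)\le e^{\eta D/2}\big(u(\beta)+C_1e^{-\eta D}\big).$$
Choose $D$ with $e^{-\eta D}=u(\beta)$, or let $D\to\infty$ if $u(\beta)=0$. This yields
$$u(\beta+h)\le(1+C_1)\sqrt{u(\beta)}.$$
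After $J=\lceil(\beta_1-1)/h_0\rceil$ equal steps we obtain
$$\tfrac14\le u(\beta_1)\le(1+C_1)^2\,u(1)^{2^{-J}}.$$
Together with Step 2 this gives $1-\rho\ge c$, and the Claim follows.

*Step 4: pairing the weights.*

Let $\rho>e^{-\gamma}$. By symmetry, the Claim also holds with $a$ and $b$ exchanged. In this step we number the weights in decreasing order.

Suppose $|a_i-b_i|\le2\tau/j_0$ for all $i<m$. Suppose further that $b_m$ exists, and that either $a_m$ does not exist or $b_m>a_m+2\tau/j_0$. Take $n$ and $j$ from (6).

- If $n\ge m$, then $a_nj\le a_mj_0<b_mj_0-2\tau$, contradicting (6).
- If $n<m$, then $|b_nj-b_mj_0|\le4\tau$, contradicting $ASB(b)>4\tau$.

The same argument applies with $a$ and $b$ exchanged. By induction on $m$, $N'=N$ and $\|a-b\|_\infty\le2\tau/j_0\le2\tau$. ∎

## V. Identifiability for Mixtures of Markov Sources

**Theorem 5.1.** *Assume A1 and A2. There are $C,c>0$ with the following property. Let $N\ge2$, $\varepsilon\ge0$, $\delta\ge5\omega_kN\varepsilon$ and $T\ge CN\log N$. Then for every $a\in\mathcal A_N^\delta$,*
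$$\mathbf P\big((a,S)\text{ is }(\varepsilon,\delta)\text{-identifiable}\big)\ge1-e^{-cT}.$$

The rate $c$ depends on neither $N$ nor $a$. For comparison, the failure bound of [1, Theorem 5.1] for i.i.d. sources is $N(1-p_{\omega_2}p_{\omega_1}^{N-1})^T$.

The proof needs two lemmas. For a matching $M$, let $F_M$ be the event that some $S'$ satisfies $(S_{\cdot t},S'_{\cdot t})\in M$ for all $t$ and $\pi(S')\ge\pi(S)$.

**Lemma 5.2.** *Under A1 there is $\lambda\ge1$, depending only on the transition matrix, such that $\mathbf P(F_M)\le\rho(M)^{T/\lambda}$ for every matching $M$.*

The second lemma says that a competitor with affinity $e^{-r}$ can be described, given $a$, by $O(rN\log N)$ bits. Put $C_0=\log p_{\min}/\log p_{\max}$.

**Lemma 5.3.** *Assume A2. Fix $N\ge2$, $N'\le C_0N$, $\tau\ge0$, $a\in\mathcal A_N^{4\tau}$, $r\ge1$ and $\zeta\in(0,1]$. There is a family $\mathcal M$ of subsets of $\Omega^N\times\Omega^{N'}$ with*
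$$\log|\mathcal M|\le CN\big(r\log N+\log(1/\zeta)\big)$$
*and the following property. For each $b\in\mathcal A_{N'}^{4\tau}$ with $\rho(M_\tau(b))\ge e^{-r}$, some $M\in\mathcal M$ satisfies*
$$M_\tau(b)\subset M\subset M_{(1+\zeta)\tau}(b). \tag{9}$$

The lemmas are proved in Appendices C and D.

*Proof of Theorem 5.1.* Suppose that $(N',b,S')$ satisfies (2) but not (3). From $p_{\max}^{N'T}\ge\pi(S')\ge\pi(S)\ge p_{\min}^{NT}$ we get $N'\le C_0N$. Since $\delta\ge10\varepsilon$, Theorem 4.1 and Lemma 5.3 apply for every $\tau\le2\varepsilon$.

If $\rho(M_{2\varepsilon}(b))>e^{-\gamma}$, then $N'=N$ and $\|a-b\|_\infty\le4\varepsilon$ by Theorem 4.1. In that case, for every $t$,
$$|a(S_{\cdot t}-S'_{\cdot t})|\le\varepsilon+4\varepsilon N\omega_k\le\delta<ASB(a).$$
So $S'=S$ and (3) holds, a contradiction. Hence $\rho(M_{2\varepsilon}(b))\le e^{-\gamma}$.

On the other hand $M_\varepsilon(b)$ is not empty. Thus $\rho(M_\varepsilon(b))\ge p_{\min}^{(N+N')/2}\ge e^{-C_2N}$ for a constant $C_2\ge1$.

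Let $L=\lceil\log_2(C_2N/\gamma)\rceil$. For $0\le i\le L$ put $\tau_i=2^{i/L}\varepsilon$ and $r_i=-\log\rho(M_{\tau_i}(b))$. Then
$$C_2N\ge r_0\ge\dots\ge r_L\ge\gamma,$$
so $r_{i+1}\ge r_i/2$ for some $i<L$. With $r=\lceil r_i\rceil\le2r_i/\gamma$ this gives $r_{i+1}\ge\gamma r/4$.

Apply Lemma 5.3 with $\tau=\tau_i$ and $\zeta=2^{1/L}-1\ge(\log2)/L$. The resulting family depends only on $a$, $\varepsilon$ and $(N',i,r)$, and it has at most $e^{C_3rN\log N}$ members. One member $M$ satisfies (9). By the first inclusion, $F_M$ occurs. By the second, $M$ is a matching with $\rho(M)\le e^{-\gamma r/4}$.

We now sum Lemma 5.2 over $(N',i,r)$ and over those members which are matchings with $\rho(M)\le e^{-\gamma r/4}$. The probability of failure is at most
$$C_0NL\sum_{r\ge1}\exp\Big(C_3rN\log N-\frac{\gamma rT}{4\lambda}\Big).$$
For $T\ge CN\log N$ with $C$ large, this is at most $e^{-cT}$. ∎

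## VI. The Minimal Number of Observations

Let the entries of $S$ be i.i.d. with law $p$. Let $T^*(N)$ be the smallest $T$ for which some estimator returns $(a,S)$ from $x=aS$ with probability at least $2/3$ for every $a\in\mathcal A_N^0$. The estimator may know $N$ and $p$.

**Theorem 6.1.** *Let $N\ge3$.*

*(a) Under A2, $\ N-1\le T^*(N)\le CN\log N$.*

*(b) If $\Omega$ is equally spaced and $p$ is uniform, then $\ \frac13k^{N-3}\le T^*(N)\le\lceil k^N(N\log k+\log3)\rceil$.*

*In particular, for binary and for equally spaced ternary alphabets, $T^*(N)$ is polynomially bounded if and only if $p$ is not uniform.*

The proof is in Appendix E.

## VII. Multiple Linear Mixtures

Suppose we observe $X=AS$, where the rows of $A$ are probability vectors and $s\mapsto As$ is injective on $\Omega^N$. For almost every probability vector $w$, the single mixture $wX$ has weights $wA\in\mathcal A_N^0$, after reordering the sources. Theorem 5.1 with $\varepsilon=\delta=0$ therefore recovers $S$, up to the order of its rows, from $O(N\log N)$ observations.

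On the same event $A$ is determined by $X$ and $S$. Otherwise some $z\ne0$ would satisfy $zS=0$ and $\sum_nz_n=0$. Then, for small $h\neq 0$, the pair $(wA+hz,S)$ would satisfy (2) but not (3).

## VIII. Conclusions

Under A1 and A2, the condition $ASB(a)>0$, which is needed even when the weights are known, suffices for blind separation from $O(N\log N)$ observations. Neither separability of the sources nor genericity of the weights is required, and the number of sources is recovered as well. For uniform sources on an equally spaced alphabet, the exponential waiting time of earlier methods cannot be avoided in the worst case.

Some questions remain open. We do not know whether the factor $\log N$ can be removed. For equally spaced alphabets with $k\ge4$, non-uniform laws that are periodic or have at least three modes are not covered. For other alphabets we need a letter of probability above $1/2$. Finally, the results concern information rather than computation: the constants are not optimized, and we give no efficient algorithm.

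## Appendix: Proofs

### A. Proof of Lemma 3.2

(a) Put $H(0)=0$, $H(k)=1$ and
$$H(i)=\max\{\psi(j):k-i\le j\le k-1\},\qquad0<i<k.$$
By (4) with $j'=k-1$ we have $\psi\le1$, so $H$ is nondecreasing. Let $q$ be the law with $q\{0,\dots,i-1\}=H(i)$. For $0<j<k$ we have $q(B_j)=H(k-j)\ge\psi(j)$. Also $q(B_{-j})=1-H(j)\ge\psi(j)$ by (4).

(b) Let $j+j'\ge k$. Define $\chi(\omega)=\omega+j$ on $B_j$ and $\chi(\omega)=\omega-j'$ on $B_{-j'}$. The two domains are disjoint, and so are their images. Hence $\chi$ is injective and
$$\varphi_\beta(j)+\varphi_\beta(j')=\sum_{\omega\in B_j\cup B_{-j'}}\sqrt{p^{(\beta)}_\omega p^{(\beta)}_{\chi(\omega)}}\le\frac12\sum_{\omega\in B_j\cup B_{-j'}}\big(p^{(\beta)}_\omega+p^{(\beta)}_{\chi(\omega)}\big)\le1.$$
Equality requires that $\chi$ is defined on all of $\Omega$ and preserves $p$. Then $j+j'=k$ and $\chi$ is the cyclic shift by $j$, which A2(ii) excludes.

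(c) By Lemma 3.1, it suffices to find $\eta>0$ such that the function equal to $e^\eta\varphi_\beta$ away from zero is admissible for all $\beta\in[1,\beta_1]$. Under A2(ii) this follows from (a), (b) and compactness.

Under A2(i), let $\omega^*$ be the mode and $t=p^{(\beta)}_{\omega^*}\ge p_{\max}>1/2$. Put $q_{\omega^*}=1/2$, and $q_\omega=p^{(\beta)}_\omega/(2(1-t))$ for $\omega\neq\omega^*$. For any two distinct letters,
$$q_\omega q_{\omega'}\ge\frac{p^{(\beta)}_\omega p^{(\beta)}_{\omega'}}{4t(1-t)}.$$
So for $j\ne0$,
$$\sqrt{q(B_j)q(B_{-j})}\ge\sum_{\omega\in B_j}\sqrt{q_\omega q_{\omega+j}}\ge\frac{\varphi_\beta(j)}{2\sqrt{t(1-t)}}.$$
We may take $e^{-\eta}=2\sqrt{p_{\max}(1-p_{\max})}$. ∎

### B. Proof of Lemma 3.3

Let $g$ be the indicator of $E$. Write $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ for variance and covariance under $\pi_\beta$, conditionally on all coordinates except the $n$th. Differentiating the product measure gives
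$$\frac{d}{d\beta}\pi_\beta(E)=\sum_n\mathbf E_\beta\,\mathrm{Cov}_n(g,\log p_{s_n}).$$
Since $g$ is $\{0,1\}$-valued, its covariance with a function equals its variance times the difference of the means of that function on $\{g=1\}$ and on $\{g=0\}$. Hence $|\mathrm{Cov}_n(g,\log p_{s_n})|\le\Lambda\,\mathrm{Var}_n(g)$.

In the orthogonal Hoeffding decomposition $g=\sum_Ig_I$ under $\pi_\beta$ (see [15, Ch. 8]), the terms with $|I|>D$ vanish. Thus
$$\sum_n\mathbf E_\beta\mathrm{Var}_n(g)=\sum_I|I|\,\mathbf E_\beta g_I^2\le D\,\mathbf E_\beta g^2=D\,\pi_\beta(E).$$
So $\frac d{d\beta}\pi_\beta(E)\le\Lambda D\,\pi_\beta(E)$, and integration gives the assertion. ∎

### C. Proof of Lemma 5.2

We use the hypercontractivity theorem of Ahlswede and Gács [19] in the following form. For a finite transition matrix $K$ with positive entries and stationary law $p$, there is $\alpha\in(1,2)$ such that
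$$\|K^{\otimes N}h\|_2\le\|h\|_\alpha$$
for all $N$ and all $h:\Omega^N\to\mathbb R$. The norms are taken with respect to $\pi$.

Define $\lambda$ by $1/\lambda=1/\alpha-1/2$, and let $g\ge0$. By Hölder's inequality, the operator $h\mapsto K^{\otimes N}(gh)$ has norm at most $\|g\|_\lambda$ on $L^2(\pi)$. Applying it $T$ times to the constant $1$ and using stationarity gives
$$\mathbf E\prod_{t=1}^Tg(S_{\cdot t})\le\|g\|_\lambda^T.$$

Take $g(s)=(\pi(s')/\pi(s))^{1/(2\lambda)}$ if $(s,s')\in M$, and $g(s)=0$ if $s$ is unmatched. Then $\|g\|_\lambda^\lambda=\rho(M)$, and the product is at least $1$ on $F_M$. Markov's inequality finishes the proof. ∎

### D. Proof of Lemma 5.3

Let $\ell\le Cr$ be the smallest integer with $p_{\max}^\ell\le e^{-2r}/8$. Fix $b$ as in the statement. Call $u\in(\Omega-\Omega)^{N'}$ *short* if $0<|u|\le\ell$ and $V(bu)$ contains a vector $v$ with $|v|\le C_4r$. The constant $C_4$ is chosen in Step 1.

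*Step 1: every set $J$ of $\ell$ coordinates supports a short vector.*

Let $R=16e^{2r}$. The pairs of $M_\tau(b)$ with $\pi(s)/\pi(s')\notin[1/R,R]$ contribute at most $2/\sqrt R=e^{-r}/2$ to $\rho$. Let $E$ be the set of second components of the remaining pairs. By Cauchy–Schwarz, $\pi(E)\ge e^{-2r}/4$.

The points of $E$ which agree outside $J$ with no other point of $E$ have total probability at most $p_{\max}^\ell\le e^{-2r}/8$. There are at most $k^{2\ell}$ difference vectors supported in $J$. So for some nonzero such $u$, the set $E_u=\{s'\in E:s'+u\in E\}$ satisfies
$$\pi(E_u)\ge\tfrac18e^{-2r}k^{-2\ell}.$$

For $s'\in E_u$, let $s$ and $\tilde s$ be the partners of $s'$ and $s'+u$. Then $\tilde s-s\in V(bu)$ and
$$\sqrt{\pi(s)\pi(\tilde s)}\ge R^{-1}p_{\min}^{\ell/2}\,\pi(s').$$
Distinct $s'$ have distinct partners $s$. Summing over $E_u$ therefore gives $\sum_{v\in V(bu)}\varphi_1(v)\ge e^{-Cr}$. If $C_4>C/\eta$, then by (5) some $v\in V(bu)$ has $|v|\le C_4r$.

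*Step 2: $b$ is close to one of few affine spaces of dimension less than $\ell$.*

Let $e_1,\dots,e_{N'}$ be the unit vectors. From the finite set consisting of the short vectors and of $e_1/2,\dots,e_{N'}/2$, choose a basis of $\mathbb R^{N'}$ with maximal absolute determinant. By Cramer's rule, every vector of this set has coefficients in $[-1,1]$ with respect to the basis.

Let $I$ be the set of $i$ for which $e_i/2$ is in the basis. If $|I|\ge\ell$, Step 1 gives a short $u$ supported in $I$. Its coefficients are the numbers $2u_i$, and one of them has modulus at least $2$. This is impossible, so $|I|<\ell$.

For each short basis vector $u$, pick $v(u)\in V(bu)$ with $|v(u)|\le C_4r$. The equations $yu=av(u)$ define an affine space $F\subset\mathbb R^{N'}$ of dimension $|I|$. There are at most $N'$ equations, and the number of possibilities for each is at most
$$(k^2N'+1)^\ell(k^2N+1)^{C_4r}.$$
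So at most $e^{CrN\log N}$ spaces $F$ occur as $b$ varies.

Let $y\in F$ be the point with $y_i=b_i$ for $i\in I$, and put $z=b-y$. Then $|zw|\le2\tau$ for every basis vector $w$. Expanding $e_i/2$ in the basis gives $\|z\|_\infty\le4\tau N'$.

*Step 3: rounding and counting.*

Round the entries of $z$ to the nearest multiples of $\zeta\tau/(2\omega_kN')$, and call the result $z'$. If $\tau=0$, put $z'=z=0$. At most $(CN^2/\zeta)^{N'}$ vectors $z'$ occur. For all $s'\in\Omega^{N'}$ we have $|(b-y-z')s'|\le\zeta\tau/2$. Therefore
$$M:=M_{(1+\zeta/2)\tau}(y+z')$$
satisfies (9).

For fixed $F$ and $z'$, the set $M$ is determined by the signs of $\nu=2k^{N+N'}$ affine functions of $y\in F$. On an affine space of dimension at most $\ell$, these functions have at most
$$\sum_{i\le\ell}2^i\binom\nu i\le(2\nu+1)^\ell\le e^{CrN}$$
sign patterns, by the usual count of the faces of a hyperplane arrangement. Multiplying the numbers of spaces $F$, vectors $z'$ and sign patterns gives the bound on $|\mathcal M|$. ∎

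### E. Proof of Theorem 6.1

(a) The upper bound is Theorem 5.1 with $\varepsilon=\delta=0$.

For the lower bound let $T\le N-2$. Draw $a$ uniformly from $\mathcal A_N^0$, which is relatively open in an affine space of dimension $N-1$. Given $S$, the fibres of $a\mapsto aS$ in this space have positive dimension. So the conditional law of $a$ given $(S,x)$ has no atoms. Every estimator is then correct with probability zero on average over $a$.

(b) With probability at least $1-k^Ne^{-T/k^N}$, every element of $\Omega^N$ occurs as a column of $S$. The algorithm of [1, Section IV] then returns $a$, and hence $S$. This gives the upper bound.

For the lower bound take $a$ and $b$ from Example 2.1. Under the uniform law, $U$ is uniform on $\{0,\dots,Q-1\}$ and independent of $(s_{N-1},s_N)$. Given these two letters, the unnormalized mixtures under $a$ and $b$ are uniform on two intervals of $Q$ integers, which differ by a shift of at most $k-1$. The laws of $T$ observations are thus at total variation distance at most
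$$T(k-1)/Q\le Tk^{3-N}.$$
If an estimator is correct with probability at least $2/3$ under both $a$ and $b$, this distance is at least $1/3$. Hence $T\ge k^{N-3}/3$. ∎

## References

[1] M. Behr and A. Munk, "Identifiability for blind source separation of multiple finite alphabet linear mixtures," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1505.05272.

[2] M. Behr, C. Holmes, and A. Munk, "Multiscale blind source separation," *Ann. Statist.*, vol. 46, 2018; arXiv:1608.07173.

[3] M. Behr and A. Munk, "Minimax estimation in linear models with unknown design over finite alphabets," arXiv:1711.04145.

[4] K. I. Diamantaras and E. Chassioti, "Blind separation of $n$ binary sources from one observation: A deterministic approach," in *Proc. Int. Workshop on Independent Component Analysis and Blind Signal Separation*, 2000.

[5] A. Ciprietti and F. Glaudo, "On the determination of sets by their subset sums," arXiv:2301.04635.

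[6] F. Glaudo and N. Kravitz, "Reconstructing a set from its subset sums: 2-torsion-free groups," arXiv:2305.11062.

[7] P. Nguyen and J. Stern, "The hardness of the hidden subset sum problem and its cryptographic implications," in *Proc. CRYPTO*, 1999.

[8] J.-S. Coron and A. Gini, "A polynomial-time algorithm for solving the hidden subset sum problem," in *Proc. CRYPTO*, 2020.

[9] A. M. Odlyzko, "On subspaces spanned by random selections of $\pm1$ vectors," *J. Combin. Theory Ser. A*, vol. 47, pp. 124–133, 1988.

[10] M. Slawski, M. Hein, and P. Lutsik, "Matrix factorization with binary components," arXiv:1401.6024.

[11] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," arXiv:1206.5882.

[12] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," arXiv:1606.06997.

[13] C. Daskalakis, I. Diakonikolas, and R. A. Servedio, "Learning Poisson binomial distributions," arXiv:1107.2702.

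[14] A. De, P. M. Long, and R. A. Servedio, "Learning sums of independent random variables with sparse collective support," arXiv:1807.07013.

[15] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] K. Schmidt, "Invariants for finitary isomorphisms with finite expected code lengths," *Invent. Math.*, vol. 76, pp. 33–40, 1984.

[17] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. System Sci.*, vol. 74, pp. 97–114, 2008.

[18] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, pp. 38–53, 1973.

[19] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, pp. 925–939, 1976.
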